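\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\DeclareMathOperator{\hd}{HD}
\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\ex}{ex}

\title{Error Probabilities for Halfspace Depth by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Halfspace depth measures how central a point is within a distribution on $\mathbb{R}^d$, and it is estimated by the depth within a sample of size $n$. Under a tail condition and two Lipschitz conditions, Burr and Fabrizio showed that the uniform error of this estimate exceeds $\varepsilon$ with probability at most $Cn^{\frac32(d-1)}e^{-2n\varepsilon^2}$. We give a short proof of their theorem by double counting. It consists of rotating a hyperplane and applying Markov's inequality, and the only estimate that it quotes is the Chernoff bound for a binomial variable. The argument needs none of the three conditions, and it lowers the coefficient to $C_d\min\{n^{3/4},\varepsilon^{-3}\}^d$, where $C_d$ depends on the dimension alone.
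\end{abstract}
\maketitle

\section{Introduction}
A data depth function ranks the points of $\mathbb{R}^d$ from the center of a distribution outward, and so it takes over the role that order statistics play on the line. Halfspace depth, which goes back to Hodges \cite{Hodges} and Tukey \cite{Tukey}, regards a point as central when no halfspace of small mass contains it. Throughout this paper, $d\geq2$, and halfspaces are closed.

\begin{definition}
Let $X$ be a random variable in $\mathbb{R}^d$ with law $P$, and let $X^{(n)}=(X_1,\dots,X_n)$ consist of independent copies of $X$. The {\em halfspace depths} of $q\in\mathbb{R}^d$ in the distribution and in the sample are
$$
\hd(q;X)=\inf_{H\ni q}P(H)\qquad\text{and}\qquad\hd(q;X^{(n)})=n^{-1}\cdot\inf_{H\ni q}\#\{i:X_i\in H\},
$$
where $H$ ranges over halfspaces.
\end{definition}

Donoho and Gasko \cite{DonohoGasko} showed that the error
$$
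E_n=\sup_{q\in\mathbb{R}^d}|\hd(q;X)-\hd(q;X^{(n)})|
$$
tends to zero almost surely. The main theorem of Burr and Fabrizio \cite[Theorem 1.2]{BF} makes this quantitative: if $X$ satisfies a tail condition and two Lipschitz conditions, then $\pr(E_n>\varepsilon)\leq Cn^{\frac32(d-1)}e^{-2n\varepsilon^2}$ for large $n$, where $C$ depends on $\varepsilon$ and on the distribution. We prove their theorem in the following stronger form:

\begin{theorem}\label{theorem:main}
For each $d\geq 2$, there is a constant $C_d$ such that, for every random variable $X$ in $\mathbb{R}^d$, every $n\geq1$, and every $\varepsilon>0$,
\begin{equation}\label{equation:main}
\pr(E_n>\varepsilon)\leq C_d\min\{n^{3/4},\varepsilon^{-3}\}^d\,e^{-2n\varepsilon^2}\leq C_d\,n^{\frac32(d-1)}e^{-2n\varepsilon^2}.
\end{equation}
\end{theorem}

Our main contribution is the proof. It has no covering of the sphere, no Dvoretzky-Kiefer-Wolfowitz inequality, no truncation of the sample, and no Lipschitz estimates; nor does it call on Vapnik-Chervonenkis theory or chaining. One lemma about rotating a hyperplane takes the place of these steps.

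Section \ref{section:background} reduces the problem to counting sample points in halfspaces and reviews earlier bounds. Section \ref{section:tools} records an estimate for binomial tails, and Section \ref{section:main} proves Theorem \ref{theorem:main}. In Section \ref{section:examples}, we specialize to the distributions of \cite{BF} and recover the explicit form of their theorem, \cite[Theorem 4.8]{BF}, as well. Section \ref{section:conclusion} contains closing remarks.

\section{Background on Halfspace Depth and its Convergence}\label{section:background}
We first replace the error in depth by a one-sided quantity. Then, we describe how this quantity has been bounded before.

\subsection{From Depth to Excess}
The sample depth can only be wrong if some halfspace holds more than its share of the sample.

\begin{notation}
The {\em excess} of a Borel set $H$ is $\ex(H)=\#\{i:X_i\in H\}-nP(H)$. We write $M$ for the supremum of $\ex(H)$ over all halfspaces $H$.
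\end{notation}

\begin{proposition}\label{proposition:excess}
We always have $nE_n\leq\sup_H|\ex(H)|$, where $H$ ranges over halfspaces. If $P$ vanishes on hyperplanes, then $nE_n\leq M$.
\end{proposition}
\begin{proof}
The infima of two functions differ by at most the uniform distance between the functions, which gives the first claim. If $P$ vanishes on hyperplanes and $H'$ is the halfspace opposite to $H$, then $H\cup H'=\mathbb{R}^d$ and $P(H)+P(H')=1$. Hence, $-\ex(H)\leq\ex(H')\leq M$.
\end{proof}

\subsection{Prior Convergence Estimates}
Vapnik and Chervonenkis \cite{VC} bound $\pr(\sup_H|\ex(H)|>n\varepsilon)$ by a polynomial in $n$ times $e^{-n\varepsilon^2/8}$, and Devroye \cite{Devroye} reaches $e^{-2n\varepsilon^2}$ at the price of doubling the degree of the polynomial. Burr and Fabrizio \cite{BF} lower the degree under the following hypotheses, in which $F_\theta$ is the cdf of $\langle X,\theta\rangle$ for a unit vector $\theta$:
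\begin{enumerate}
\item[(H1)] $\pr(|X|>r)<C_1r^{3d-5}e^{-\lambda r^2/2}$ for all $r>1$, where $C_1,\lambda>0$.
\item[(H2)] $F_\theta(t)$ is Lipschitz in $t$ with constant $L_\pi$, for every $\theta$.
\item[(H3)] $F_\theta(t)$ is Lipschitz in $\theta$ with constant $L_\theta$, for every $t$.
\end{enumerate}
Note that (H2) forces $P$ to vanish on hyperplanes.

The general theory of Talagrand \cite{Talagrand}, applied to halfspaces, gives a coefficient of order $(\varepsilon\sqrt n)^{2d-1}$ for every distribution, once $\varepsilon\sqrt n\geq 1$. This already implies the rate in \cite{BF} without (H1)--(H3), and it is sharper than Theorem \ref{theorem:main} when $\varepsilon$ is near $n^{-1/2}$, but its proof is far longer. It is also classical that, for fixed $\varepsilon$, the exact exponential rate of such uniform deviations is a relative entropy and not $2\varepsilon^2$, see \cite{Sethuraman}.

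\section{Additional Tools}\label{section:tools}
The probabilistic input to our proof concerns a single binomial variable.

\begin{notation}
Let $S_p$ be binomial with parameters $n$ and $p$. Define
$$
T(v)=\sup_{0\leq p\leq1}\pr(S_p-np>v)\qquad\text{and}\qquad g(s)=2s^2+\tfrac49s^4.
$$
For $0<p<r<1$, let $D(r\|p)=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p}$.
\end{notation}

\subsection{The Chernoff Bound}
Markov's inequality for the moment generating function of $S_p$ yields the following standard estimate.

\begin{lemma}[See {\cite[Theorem 1]{Hoeffding}}]\label{lemma:chernoff}
For $0<p<r<1$, $\pr(S_p\geq nr)\leq e^{-nD(r\|p)}$.
\end{lemma}

\subsection{The Quartic Term}
One usually continues with $D(r\|p)\geq2(r-p)^2$. We keep one more term. This refinement is due to Kullback \cite{Kullback} (see also \cite{KrafftSchmitz} and \cite{Topsoe}), and we include its short proof.

\begin{lemma}\label{lemma:kullback}
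For $0<p<r<1$, $D(r\|p)\geq g(r-p)$.
\end{lemma}
\begin{proof}
Put $s=r-p$ and $c=r-\frac12$. Since $\frac1{x(1-x)}=\frac{4}{1-(2x-1)^2}\geq4+16(x-\frac12)^2$,
\[
D(r\|p)=\int_p^r\frac{r-x}{x(1-x)}\,dx\geq\int_0^sw\left(4+16(c-w)^2\right)dw=g(s)+8s^2\left(c-\tfrac23s\right)^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{corollary:tail}
For $0<\varepsilon\leq1$ and $m\geq0$, $T(n\varepsilon-m)\leq e^{6\varepsilon m-ng(\varepsilon)}$.
\end{corollary}
\begin{proof}
If $m\geq n\varepsilon$, then the right side is at least $1$. Otherwise, put $s=\varepsilon-m/n>0$. The two lemmas give $T(ns)\leq e^{-ng(s)}$, as the cases $p=0$ and $p+s\geq1$ contribute zero. Since $g'\leq6\varepsilon$ on $[0,\varepsilon]$, we have $ng(s)\geq ng(\varepsilon)-6\varepsilon m$.
\end{proof}

\section{Main Result}\label{section:main}
The proof in \cite{BF} fixes finitely many directions in advance, using the sphere coverings of \cite{BW}, and applies the Dvoretzky-Kiefer-Wolfowitz inequality \cite{Massart} in each of them. Hypotheses (H1)--(H3) are needed to pass from these directions to the rest, because a small angle may contain a large mass. We measure a rotation by the mass that it sweeps, so this difficulty does not arise.

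The argument has three steps. (1) One halfspace of large excess forces many $d$-tuples of points to span the boundary of a halfspace of nearly the same excess. (2) On average, there are few such tuples. (3) Markov's inequality compares the two counts. The first step is a weighted, dual version of the fact that a crossing-distance ball in a hyperplane arrangement contains many vertices, see Welzl \cite{Welzl} and Chazelle and Welzl \cite{CW}. Wedges of prescribed mass also appear in the work of Kontorovich and Larsen \cite{KL} on halfplanes through the origin. The second step adapts the familiar device of conditioning on the sample points that span a hyperplane, see \cite[Chapter 4]{DGL}.

Until Proposition \ref{proposition:general}, we assume that $P$ vanishes on hyperplanes; this covers all of the distributions in \cite{BF}. A moving halfspace loses excess by dropping sample points or by gaining probability, so we count with a measure that charges for both.

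\begin{notation}
Let $\nu=nP+\sum_{i=1}^n\delta_{X_i}$, where $\delta_x$ is the unit mass at $x$. For $0\leq j\leq d$ and $t\in\mathbb{R}$, let $G_j(t)$ be the set of affinely independent tuples $(y_1,\dots,y_j)$ that lie on the boundary of some halfspace of excess greater than $t$. In particular, $G_0(t)$ contains the empty tuple exactly when $M>t$.\footnote{Membership in $G_j(t)$ is jointly Borel in the sample and the tuple. Indeed, $P(H)$ is continuous in $H$, so $\ex(H)$ is upper semicontinuous in $(X^{(n)},H)$. The triples of a sample, a tuple, and a halfspace as in the definition therefore form a $\sigma$-compact set, and so do their projections. All other events are bounded by inclusion in Borel events.}
\end{notation}

\begin{lemma}\label{lemma:rotation}
Let $0<k\leq n$ and $0\leq j<d$. If $(y_1,\dots,y_j)\in G_j(t)$, then
$$
\nu\{y:(y_1,\dots,y_j,y)\in G_{j+1}(t-k)\}\geq k.
$$
\end{lemma}
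\begin{proof}
Let $V$ be the affine hull of $y_1,\dots,y_j$, which is empty if $j=0$, and let $\mu$ be the restriction of $\nu$ to $\mathbb{R}^d\setminus V$. Since $P(V)=0$, the total mass of $\mu$ is at least $n$. Choose a halfspace $H$ with $\ex(H)>t$ and $V\subseteq\partial H$, and a $(d-2)$-dimensional flat $L$ with $V\subseteq L\subseteq\partial H$. For $0\leq\alpha<\pi$, let $H_\alpha$ be the result of rotating $H$ about $L$ through the angle $\alpha$, see Figure \ref{figure:rotation}. The hyperplanes $\partial H_\alpha$ sweep out $\mathbb{R}^d$; let $\tau(x)$ be the least $\alpha$ with $x\in\partial H_\alpha$.

Every point of $H\setminus H_\alpha$ lies outside of $V$ and has $\tau<\alpha$. The same is true of $H_\alpha\setminus H$, apart from the $P$-null set $\partial H_\alpha$. Therefore,
\begin{equation}\label{equation:loss}
\ex(H)-\ex(H_\alpha)\leq\#\{i:X_i\in H\setminus H_\alpha\}+nP(H_\alpha\setminus H)\leq\mu\{\tau<\alpha\}.
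\end{equation}
Let $\beta\in[0,\pi]$ be the least angle with $\mu\{\tau\leq\beta\}\geq k$, so that $\mu\{\tau<\beta\}\leq k$. The points $y\notin V$ with $\tau(y)\leq\beta$ have $\nu$-measure at least $k$. For each of them, the points $y_1,\dots,y_j,y$ are affinely independent and lie on $\partial H_{\tau(y)}$, and $\ex(H_{\tau(y)})>t-k$ by Inequality (\ref{equation:loss}).
\end{proof}

\begin{figure}[hbt]
\begin{center}
\begin{tikzpicture}
\fill[gray!25] (0,0) -- (4,0) -- (4,1.4) -- cycle;
\fill[gray!25] (0,0) -- (-4,0) -- (-4,-1.4) -- cycle;
\draw (-4,0) -- (4,0) node[right]{$\partial H$};
\draw[thick] (-4,-1.4) -- (4,1.4) node[right]{$\partial H_\alpha$};
\draw[->] (1.3,0) arc (0:19.3:1.3);
\draw (1.55,.25) node{$\alpha$};
\filldraw (0,0) circle (.06) node[below right]{$L$};
\filldraw (2.4,.84) circle (.06) node[above left]{$y$};
\draw (3.15,.4) node{$H\setminus H_\alpha$};
\draw (-3.15,-.4) node{$H_\alpha\setminus H$};
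\draw (-1.5,.9) node{$H\cap H_\alpha$};
\end{tikzpicture}
\end{center}
\caption{Rotating $H$ about $L$ until its boundary reaches $y$. The loss in excess is at most the $\nu$-measure of the shaded double wedge.\label{figure:rotation}}
\end{figure}

\noindent Applying Lemma \ref{lemma:rotation} for $j=0,\dots,d-1$ and integrating over one coordinate at a time completes the first step.

\begin{corollary}\label{corollary:many}
Let $0<k\leq n$. If $M>t$, then the product measure $\nu^d$ satisfies $\nu^d(G_d(t-dk))\geq k^d$.
\end{corollary}

\noindent For the second step, we bound the mean of the same quantity from above.

\begin{lemma}\label{lemma:few}
For every $t$, $\mathbb{E}\left[\nu^d(G_d(t))\right]\leq2(2n)^d\,T(t-d)$.
\end{lemma}
\begin{proof}
The measure $\nu$ is a sum of $n$ copies of $P$ and $n$ point masses, so $\nu^d$ expands into $(2n)^d$ products. Each product contributes $\pr((Y_1,\dots,Y_d)\in G_d(t))$ to the mean, where each $Y_l$ is either a sample point with a prescribed index or a new, independent copy of $X$. Condition on $Y_1,\dots,Y_d$. If they are affinely dependent, then the event fails. Otherwise, they lie on the boundary of exactly two halfspaces. At most $d$ sample points have been fixed, and the others are still independent with law $P$. For either halfspace $H$, the number of sample points in $H$ is thus stochastically at most $d+S_{P(H)}$, and $\ex(H)>t$ has conditional probability at most $T(t-d)$.
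\end{proof}

\noindent Markov's inequality now turns Corollary \ref{corollary:many} and Lemma \ref{lemma:few} into a comparison between all halfspaces and one binomial variable.

\begin{proposition}\label{proposition:comparison}
For $0<k\leq n$ and every $t$,
$$
\pr(M>t)\leq k^{-d}\,\mathbb{E}\left[\nu^d(G_d(t-dk))\right]\leq2\left(\frac{2n}{k}\right)^dT(t-d(k+1)).
$$
\end{proposition}

\noindent It remains to choose $k$.

\begin{theorem}\label{theorem:explicit}
For $n\geq1$ and $0<\varepsilon\leq1$, both $\pr(E_n>\varepsilon)$ and $\pr(M>n\varepsilon)$ are at most
$$
2\left(2e^{1+6\varepsilon}(1+6n\varepsilon)\right)^de^{-\frac49n\varepsilon^4}e^{-2n\varepsilon^2}.
$$
\end{theorem}
\begin{proof}
By Proposition \ref{proposition:excess}, it is enough to treat $M$. Take $t=n\varepsilon$ and $k=n/(1+6n\varepsilon)$ in Proposition \ref{proposition:comparison}. Then, apply Corollary \ref{corollary:tail} with $m=d(k+1)$, for which $6\varepsilon m\leq d(1+6\varepsilon)$.
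\end{proof}

\noindent The quartic term absorbs part or all of the polynomial coefficient.

\begin{corollary}\label{corollary:summary}
Inequality (\ref{equation:main}) holds with $C_d=2(14e^7)^d\sup_{u\geq0}(1+u)^de^{-4u/9}$.
\end{corollary}
\begin{proof}
Since $E_n\leq1$, we may assume that $\varepsilon\leq1$. Put $u=n\varepsilon^4$. Then, $n\varepsilon=n^{3/4}u^{1/4}=\varepsilon^{-3}u$, so
$$
1+6n\varepsilon\leq7(1+u)\min\{n^{3/4},\varepsilon^{-3}\}.
$$
Substitute this into Theorem \ref{theorem:explicit}, and note that $\frac34d\leq\frac32(d-1)$ for $d\geq2$.
\end{proof}

At this point, \cite[Theorem 1.2]{BF} is proved, for every $n$ and with a constant that depends on neither $\varepsilon$ nor $X$. A routine perturbation removes our standing assumption and finishes the proof of Theorem \ref{theorem:main}.

\begin{proposition}\label{proposition:general}
Theorem \ref{theorem:explicit} and Corollary \ref{corollary:summary} hold for every distribution $P$.
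\end{proposition}
\begin{proof}
Let $Z_1,\dots,Z_n$ be independent standard normal vectors, independent of the sample. Let $M_l$ be the analogue of $M$ for the sample $(X_i+Z_i/l)_{i\leq n}$ and its law, which has a density. Suppose that $|\ex(H)|>n\varepsilon$ for some halfspace $H$. Then, either $H$ or its open complement has excess greater than $n\varepsilon$. By slightly enlarging the former or shrinking the latter, we find a closed halfspace with excess greater than $n\varepsilon$ whose boundary has $\nu$-measure zero. Its perturbed excess converges to its original excess, so $M_l>n\varepsilon$ for all large $l$. By Fatou's lemma, $\pr(\sup_H|\ex(H)|>n\varepsilon)\leq\liminf_l\pr(M_l>n\varepsilon)$. Now, apply Theorem \ref{theorem:explicit} to $M_l$ and use the first claim of Proposition \ref{proposition:excess}.
\end{proof}

\section{Examples}\label{section:examples}
Our first example is the class of distributions satisfying (H1)--(H3). For this class, \cite[Theorem 4.8]{BF} spells out the coefficient in terms of $C_1$, $\lambda$, $L_\pi$, $L_\theta$, and an unspecified absolute constant $C_2$. We check that this version also follows from Proposition \ref{proposition:comparison}. For this purpose only, we use a binomial estimate that retains the usual factor in front of a normal tail.

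\begin{lemma}[{\cite{ZS}}]\label{lemma:zs}
Let $\Phi$ be the standard normal cdf. If $0<p<1$ and $j$ is an integer with $np<j<n$, then $\pr(S_p>j)\leq1-\Phi\bigl(\sqrt{2nD(j/n\|p)}\bigr)$.
\end{lemma}

\begin{proposition}\label{proposition:refined}
If $P$ vanishes on hyperplanes, $0<\varepsilon\leq1$, and $n\varepsilon^2\geq4d$, then
$$
\pr(E_n>\varepsilon)\leq e^{16d}(n/\varepsilon)^{d-1}e^{-2n\varepsilon^2}.
$$
\end{proposition}
\begin{proof}
Keep $k=n/(1+6n\varepsilon)$, and put $m=d(k+1)+1$ and $s=\varepsilon-m/n$. Then, $\varepsilon m\leq2d$, so $s\geq\varepsilon/2$ and $ng(s)\geq ng(\varepsilon)-12d$. We apply Lemma \ref{lemma:zs} with $j=\lfloor np+ns+1\rfloor>n(p+s)$; the tail is zero if $p=0$ or $j\geq n$. Together with Lemma \ref{lemma:kullback} and $1-\Phi(x)\leq x^{-1}e^{-x^2/2}$, this gives
$$
T(ns+1)\leq\frac{e^{-ng(s)}}{2s\sqrt n}\leq\frac{e^{12d-ng(\varepsilon)}}{\varepsilon\sqrt n}.
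$$
Since $2n/k\leq14n\varepsilon$, Propositions \ref{proposition:excess} and \ref{proposition:comparison} yield
$$
\pr(E_n>\varepsilon)\leq2(14e^{12})^d\,(n/\varepsilon)^{d-1}\left(\sqrt n\,\varepsilon^{2d-2}e^{-\frac49n\varepsilon^4}\right)e^{-2n\varepsilon^2}.
$$
With $u=n\varepsilon^4$, the last factor in parentheses is at most $\sqrt u\,e^{-4u/9}\leq1$. Finally, $2(14e^{12})^d\leq e^{16d}$.
\end{proof}

\noindent The next statement is \cite[Theorem 4.8]{BF}, with its recurring expressions abbreviated.

\begin{corollary}\label{corollary:bf}
There is an absolute constant $C_2$ with the following property. Assume (H1)--(H3), fix $\varepsilon>0$, and put
\begin{align*}
R&=\frac{2\varepsilon n^{3/2}}{\sqrt\lambda(n+1)},&Q&=\frac{(n+1)(L_\theta+L_\pi R)}{\varepsilon},\\
A&=2C_2\bigl(Q\sqrt d\bigr)^{d-1}(d-1)^{\frac32}\ln(d),&B&=C_1n(R/2)^{3d-5}.
\end{align*}
If $R>1$ and $Q^{-1}<\arccos(d^{-1/2})$, then $\pr(E_n>\varepsilon)\leq(A+B)e^4e^{-2n\varepsilon^2}$.
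\end{corollary}
\begin{proof}
Choose $C_2$ so that $C_2d^{(d-1)/2}\geq e^{20d}$ for all $d\geq2$. Then, $A\geq e^{20d}Q^{d-1}$. Write $z=e^{4-2n\varepsilon^2}$. There is nothing to prove unless $\varepsilon\leq1$ and $(A+B)z<1$. Since $Q>2/\pi$, we then have $z<e^{-19d}$, and so $n\varepsilon^2\geq4d$.

Next, $\lambda R^2/2=2\varepsilon^2n^3/(n+1)^2\geq2\varepsilon^2(n-2)$, so $e^{-\lambda R^2/2}\leq z$. By (H1) and $Bz<1$,
$$
\pr(|X|>2R)\leq4^{3d-5}Bz^4\leq4^{3d}z^3\leq\tfrac12.
$$
On the other hand, (H2) gives $\pr(|X|\leq2R)\leq4L_\pi R$. Hence, $L_\pi R\geq\frac18$, $Q\geq n/(8\varepsilon)$, and $A\geq e^{17d}(n/\varepsilon)^{d-1}$. The claim follows from Proposition \ref{proposition:refined}.
\end{proof}

\begin{example}
The multivariate Cauchy distribution violates (H1). The uniform distribution on a circle in the plane violates (H2), as does every distribution with an atom. Theorem \ref{theorem:explicit} applies to all of these with the same constants as for a normal distribution.
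\end{example}

\begin{example}
Let $X$ be standard normal, and fix $0<\varepsilon<\frac12$. Then, $\hd(0;X)=\frac12$, while $n\cdot\hd(0;X^{(n)})$ is at most the number of sample points in a fixed halfspace with the origin on its boundary. Therefore, as $n\to\infty$,
$$
\pr(E_n>\varepsilon)\geq\pr\left(S_{1/2}<n\left(\tfrac12-\varepsilon\right)\right)=e^{-nD(\frac12+\varepsilon\|\frac12)+o(n)}.
$$
Since $D(\frac12+\varepsilon\|\frac12)=2\varepsilon^2+\frac43\varepsilon^4+O(\varepsilon^6)$, the constant $2$ in the exponent of Theorem \ref{theorem:explicit} is optimal, and the correction term has the right order. We have not optimized the numerical coefficient; for some $n$ and $\varepsilon$, the one tailored to the bivariate normal in \cite[Example 5.3]{BF} is smaller.
\end{example}

\section{Conclusion}\label{section:conclusion}
The error bound for halfspace depth comes down to Proposition \ref{proposition:comparison}: each of the $d$ degrees of freedom of a hyperplane costs a factor of $2n/k$ in probability and $k+1$ in excess. Any estimate for binomial tails can be inserted into this inequality, as Theorem \ref{theorem:explicit} and Proposition \ref{proposition:refined} illustrate. Inequality (\ref{equation:loss}) ignores the cancellation between the sample and the distribution inside a wedge. It would be interesting to know whether using this cancellation leads to an equally short proof of Talagrand's bound for halfspaces.

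\begin{thebibliography}{99}

\bibitem{BW} K. B\"or\"oczky, Jr. and G. Wintsche. Covering the sphere by equal spherical balls. In {\em Discrete and Computational Geometry}, volume 25 of {\em Algorithms and Combinatorics}, pages 235--251. Springer, 2003.

\bibitem{BF} M. A. Burr and R. Fabrizio. Error probabilities for halfspace depth. arXiv:1605.04323, 2016.

\bibitem{CW} B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. {\em Discrete \& Computational Geometry}, 4:467--489, 1989.

\bibitem{Devroye} L. Devroye. Bounds for the uniform deviation of empirical measures. {\em Journal of Multivariate Analysis}, 12:72--79, 1982.

\bibitem{DGL} L. Devroye, L. Gy\"orfi, and G. Lugosi. {\em A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{DonohoGasko} D. L. Donoho and M. Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. {\em The Annals of Statistics}, 20:1803--1827, 1992.

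\bibitem{Hodges} J. L. Hodges, Jr. A bivariate sign test. {\em Annals of Mathematical Statistics}, 26:523--527, 1955.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{KL} A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

\bibitem{KrafftSchmitz} O. Krafft and N. Schmitz. A note on Hoeffding's inequality. {\em Journal of the American Statistical Association}, 64:907--912, 1969.

\bibitem{Kullback} S. Kullback. A lower bound for discrimination information in terms of variation. {\em IEEE Transactions on Information Theory}, 13:126--127, 1967. Correction, 16:652, 1970.

\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. {\em The Annals of Probability}, 18:1269--1283, 1990.

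\bibitem{Sethuraman} J. Sethuraman. On the probability of large deviations of families of sample means. {\em Annals of Mathematical Statistics}, 35:1304--1316, 1964.

\bibitem{Talagrand} M. Talagrand. Sharper bounds for Gaussian and empirical processes. {\em The Annals of Probability}, 22:28--76, 1994.

\bibitem{Topsoe} F. Tops{\o}e. Bounds for entropy and divergence for distributions over a two-element set. {\em Journal of Inequalities in Pure and Applied Mathematics}, 2(2), Article 25, 2001.

\bibitem{Tukey} J. W. Tukey. Mathematics and the picturing of data. In {\em Proceedings of the International Congress of Mathematicians (Vancouver, 1974)}, volume 2, pages 523--531, 1975.

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. {\em Theory of Probability and its Applications}, 16:264--280, 1971.

\bibitem{Welzl} E. Welzl. On spanning trees with low crossing numbers. In {\em Data Structures and Efficient Algorithms}, volume 594 of {\em Lecture Notes in Computer Science}, pages 233--249. Springer, 1992.

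\bibitem{ZS} A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. {\em Theory of Probability and its Applications}, 57:539--544, 2013. arXiv:1207.3838.

\end{thebibliography}

\end{document}
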